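# Beyond singular values: the sharp spectral threshold for hidden communities in stochastic co-block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for the numbers of sender and receiver communities in a directed network commonly use the singular values of a residual matrix. Singular values ignore the fact that row $i$ and column $i$ describe the same node. We determine exactly what this costs. We consider the stochastic co-block model with a fixed number of communities, i.i.d. node labels, and mean degree of order $D\gg\log^4 n$. We assume that a coarse partition has been recovered, and that it may hide finer communities at relative separation of order $D^{-1/2}$.

The hidden signal splits into irreducible summands, each with an explicit strength $\Lambda$. We prove that summands with $\Lambda\le1$ create no outlier in any fixed self-adjoint polynomial of the residual matrix, its transpose and the coarse projections. Outliers determine the summands with $\Lambda>1$ up to orthogonal equivalence. Given an upper bound on the size of the hidden structure, this yields a polynomial-time goodness-of-fit test that attains the threshold. It also yields an estimator of both community numbers that is consistent whenever every nonzero summand has $\Lambda>1$, even if the residual has no outlying singular value. For every signal with a nonzero summand of strength below 1, there is a co-block model in which no method detects that summand consistently. The strength needed for an outlying singular value can exceed the optimal one by an arbitrarily large factor.

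## 1. Introduction

In a directed network every node plays two roles: it sends edges and it receives them. The stochastic co-block model (ScBM) of Rohe et al. (2016) gives each node one community for each role. The numbers $K_s$ and $K_r$ of sender and receiver communities may differ, and in applications both are unknown.

A standard way to choose them is to fit a candidate model and look for structure in the residuals. For undirected networks, Bickel and Sarkar (2016) and Lei (2016) use extreme eigenvalues. For latent block models, Watanabe and Suzuki (2021) use the largest singular value. For the ScBM, Qing (2025) proposes the statistic $\sigma_1(\hat R)-2$, where $\hat R$ is the normalized residual matrix. Qing (2026) treats several layers, and Yang, Chen and Yang (2026) use cross-validation for bipartite networks. The selection guarantees in this line of work, like the undirected minimax theory of Jin et al. (2023), concern a diverging signal-to-noise ratio. They do not identify the best procedure when that ratio is of constant order.

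For a symmetric matrix, an eigenvalue of the signal produces an outlier exactly when it exceeds the noise level. This is the BBP transition (Baik et al., 2005), and it has an analogue for singular values (Benaych-Georges and Nadakuditi, 2012). However, permuting the columns of a directed network changes no singular value, although it destroys the relation between the two roles. Hermitian adjacency matrices (Cucuringu et al., 2020) and non-Hermitian eigenvalues (Coste and Stephan, 2021) keep part of that relation. We ask what the best spectral method can see.

We work with a fixed number of communities, i.i.d. labels, mean degree much larger than $\log^4n$, and a correctly recovered coarse partition. There are three contributions.

- **A transition for all polynomials at once.** Spectral outliers see exactly the irreducible summands of the signal whose strength $\Lambda$ exceeds 1 (Theorem 1). Such a summand is seen in full, including directions with arbitrarily small singular values.
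- **A test and an estimator that reach the threshold.** We define a statistic that is always at least $\sigma_1(\hat R)-2$ and has power whenever $\Lambda>1$ (Theorem 2). We estimate $(K_s,K_r)$ consistently when all nonzero summands have $\Lambda>1$ (Theorem 3). Both procedures run in polynomial time and need only an upper bound on the size of the hidden structure.
- **A matching lower bound.** For every signal there is an ScBM in which no method can consistently detect the summands with $\Lambda<1$ (Theorem 4).

The closest random matrix work is that of Belinschi et al. (2021), who locate the outliers of a given polynomial in a random matrix and a spiked matrix. Collins et al. (2018) describe limits of polynomials with finite-rank inputs. Theorem 1 identifies which signals are visible to *some* polynomial.

When the parameters are known, $\Lambda=1$ is a Kesten–Stigum condition of the kind predicted by linearizing message passing (Heimlicher et al., 2012; Lesieur et al., 2017). Spectral methods attaining such thresholds are known for rank-one signals with block-structured noise (Mergny et al., 2024; Bandeira et al., 2024), and for rank-one signals seen in several correlated views (Du et al., 2026; Yang, Sen and Lu, 2026). Here the signal is unknown and has arbitrary fixed rank, and its blocks need not commute. Our test matrix is a matrix-valued form of the Bethe Hessian of Saade et al. (2014). Other borrowed ideas are credited where they are used.

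## 2. Model formulation and problem statement

This section describes an ScBM that lies close to a coarser one, and states the problem and the assumptions.

### 2.1 ScBM with hidden communities

Each node has a coarse sender label in $\{1,\dots,K_{s0}\}$ and a coarse receiver label in $\{1,\dots,K_{r0}\}$. The two labels may be dependent in any way, and every label occurs. We call the pair the *type* of the node. The types that occur are numbered $1,\dots,q$ and have probabilities $\pi_a>0$.

Fix $B_0\in(0,1)^{K_{s0}\times K_{r0}}$ with distinct rows and distinct columns. Let $p_{ab}$ be $\rho_n$ times the entry of $B_0$ indexed by the sender label of $a$ and the receiver label of $b$.

**Definition 1.** Node $i$ has a type $a_i$ and a hidden feature $x_i\in\mathcal U_{a_i}$, where $\mathcal U_a=\mathbb R^{m_a}$. The pairs $(a_i,x_i)$ are i.i.d. from a fixed law with finite support, and $\mathbb E[x_ix_i^\top\mid a_i=a]=I$. The *signal* is a fixed array $M=(M_{ab})$ with $M_{ab}\in\mathbb R^{m_a\times m_b}$, viewed as an operator on $\mathcal U=\bigoplus_a\mathcal U_a$. Given the labels, $A_{ii}=0$, and the other entries of $A$ are independent Bernoulli variables with means
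$$\Omega_{ij}=p_{a_ia_j}+\sqrt{\frac{p_{a_ia_j}(1-p_{a_ia_j})}{n}}\;x_i^\top Mx_j .$$
We require that $x_1^\top Mx_2$ has mean zero given the coarse sender label of node 1 and the coarse receiver label of node 2.

The last condition says that $p$ is the coarse block average. Any pattern of splitting can be written in this form, by taking $x_i$ to be a scaled indicator of the pair of true communities.

The model is an ScBM. The sender community of $i$ consists of its coarse sender label and $M^\top x_i$. Its receiver community consists of its coarse receiver label and $Mx_i$. The numbers of values that these take are $K_s$ and $K_r$.

### 2.2 Core problem

We want to estimate $(K_s,K_r)$ and to test
$$H_0:(K_s,K_r)=(K_{s0},K_{r0}),\qquad\text{equivalently } M=0 .$$
Let $\hat p_{ij}$ be the average of $A$ over the estimated coarse block containing $(i,j)$. The residual matrix of Qing (2025), the noise matrix and the signal matrix are
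$$\hat R_{ij}=\frac{A_{ij}-\hat p_{ij}}{\sqrt{(n-1)\hat p_{ij}(1-\hat p_{ij})}},\qquad W_{ij}=\frac{A_{ij}-\Omega_{ij}}{\sqrt{n\,p_{a_ia_j}(1-p_{a_ia_j})}},\qquad S_{ij}=\frac{x_i^\top Mx_j}{n},$$
with $\hat R_{ii}=W_{ii}=0$. Lemma 2 shows that $\hat R$ is close to $W+S$.

### 2.3 Theoretical assumptions

**Assumption 1 (Density).** We have $\rho_n\le1$, and $D=n\rho_n$ satisfies $D/\log^4n\to\infty$.

This includes dense networks. We write $\varepsilon_n=(\log^4n/D)^{1/6}$.

**Assumption 2 (Coarse labels).** The estimated coarse partitions equal the true coarse partitions with probability tending to one.

This is the consistency requirement that Lei (2016) and Qing (2025) impose under the null. We impose it on the coarse partitions under both hypotheses. It is void when $K_{s0}=K_{r0}=1$. Nothing is assumed about recovering the hidden communities.

## 3. Goodness-of-fit test

We first define the strength of a signal. We then determine what spectral statistics can see, and construct the test.

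### 3.1 Irreducible summands and their strength

Two arrays are *equivalent*, written $M\cong M'$, if $M'_{ab}=O_aM_{ab}O_b^\top$ for orthogonal matrices $O_a$. An array is *irreducible* if no subspace $\bigoplus_a\mathcal V_a$ with $\mathcal V_a\subseteq\mathcal U_a$, other than $0$ and $\mathcal U$, is invariant under both $M$ and $M^\top$.

The orthogonal complement of an invariant subspace is invariant. Hence every array is an orthogonal direct sum of irreducible ones, which are unique up to order and equivalence. If $q=1$ and $M$ is symmetric, the summands are its eigenvalues. A non-symmetric $M$ can be irreducible in any dimension.

**Definition 2.** Let $X=(X_{ab})$ be a second array, with $X_{ab}\in\mathbb R^{k_a\times k_b}$. On the space $\mathcal P$ of families $P=(P_a)$ with $P_a\in\mathbb R^{k_a\times m_a}$, put
$$(\mathcal L_{X,M}P)_a=\sum_b\pi_b\big(X_{ab}P_bM_{ab}^\top+X_{ba}^\top P_bM_{ba}\big).$$
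This operator is self-adjoint for the inner product $\langle P,Q\rangle=\sum_a\pi_a\operatorname{tr}(P_aQ_a^\top)$. Write $\Phi_M=\mathcal L_{M,M}$. The *strength* of $M$ is $\Lambda(M)=\|\Phi_M\|$.

For $q=1$ this reads
$$\Lambda(M)=\|M\otimes M+M^\top\otimes M^\top\|,$$
the squared norm of the pair $(M,M^\top)$ in the operator Hilbert space of Pisier (1996).

We call a summand *supercritical* if its strength exceeds 1. Let $M_+$ be the sum of the supercritical irreducible summands, and let $S_+$ be $S$ with $M$ replaced by $M_+$.

### 3.2 What spectral statistics can see

Let $E_a$ be the diagonal projection onto the nodes of type $a$. A *polynomial* $f(Y)$ in an $n\times n$ matrix $Y$ is a fixed finite sum of products of $Y$, $Y^\top$ and the $E_a$. Its coefficients may be complex numbers or matrices, acting by tensor product. Examples are $YY^\top$, $Y+Y^\top$, $\mathrm i(Y-Y^\top)$, and the same expressions in any reweighting of the blocks of $Y$.

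One family of polynomials will be enough. For an array $X$ with $k\times k$ blocks, let $H(X)$ be the symmetric $nk\times nk$ matrix with blocks
$$H(X)_{ii}=I+(\Phi_XI)_{a_i},\qquad H(X)_{ij}=-\hat R_{ij}X_{a_ia_j}-\hat R_{ji}X_{a_ja_i}^\top\quad(i\ne j).$$
In all statistics, $\Phi_X$ and $\Lambda(X)$ are computed with the empirical type proportions.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(a) For every self-adjoint polynomial $f$, the Hausdorff distance between the spectra of $f(\hat R)$ and $f(W+S_+)$ tends to zero in probability.

(b) Fix $X$ with $\Lambda(X)<1$ such that 1 is not an eigenvalue of $\mathcal L_{X,M}$. With probability tending to one, the number of negative eigenvalues of $H(X)$ equals the number of eigenvalues of $\mathcal L_{X,M}$ above 1. If this number is positive, then there is a constant $c>0$ such that $\mathbb P(\lambda_{\min}(H(X))\le-c)\to1$.

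(c) Let $M$ and $M'$ be signals over the same coarse model, with $M_+\not\cong M'_+$. Then there is an $X$ for which (b) applies to both signals and gives different counts.

So outliers determine $M_+$ up to equivalence, and the other summands create none. In particular, some polynomial has an outlier relative to the noise if and only if $\Lambda(M)>1$.

**Remark 1.** Take every block of $X$ equal to $\theta e_1e_2^\top$, with $0<\theta\le1$ and $k=2$. Then $\Lambda(X)=\theta^2$, and up to a reordering of coordinates,
$$H(X)=(1+\theta^2)I-\theta\begin{pmatrix}0&\hat R\\ \hat R^\top&0\end{pmatrix}.$$
The nonzero eigenvalues of $\mathcal L_{X,M}$ are $\pm\theta$ times the nonzero singular values of $(\sqrt{\pi_a\pi_b}\,M_{ab})$. Let $\sigma(M)$ be the largest of these singular values. Part (b) then recovers the classical transition: $\sigma_1(\hat R)$ separates from 2 if and only if $\sigma(M)>1$. By Lemma 1, $\sigma(M)^2\le\Lambda(M)$.

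### 3.3 Test statistic and its asymptotic behavior

Fix $k\ge2$. Taking the maximum over arrays with $k\times k$ blocks, define
$$\hat T=\max_{\Lambda(X)\le1}\lambda_{\max}\big(-H(X)\big).$$
The choice $\theta=1$ in Remark 1 shows that $\hat T\ge\sigma_1(\hat R)-2$ for every network.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(a) Under $H_0$, we have $\max(\hat T,0)=O_P(\varepsilon_n)$.

(b) If $\Lambda(M)\le1$, then $\mathbb P(\hat T<\epsilon)\to1$ for every $\epsilon>0$.

(c) If $\Lambda(M)>1$ and $k\ge\max_am_a$, then $\mathbb P(\hat T>c)\to1$ for some $c>0$.

These statements remain true if the maximum is restricted to a net $\mathcal N$ of mesh $1/\log n$ in the set $\{\Lambda(X)\le1\}$.

We reject $H_0$ when $\hat T>t_n$, where $t_n\to0$ and $t_n/\varepsilon_n\to\infty$. This test has vanishing level, and its power tends to one in case (c). It takes $O((\log n)^{q^2k^2})$ eigenvalue computations.

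## 4. Estimation of community numbers

Counting outliers does not count communities, since $K_s$ and $K_r$ can exceed the rank of the mean matrix. We therefore use eigenvectors of $H(X)$ as weights, and count the components of a mixture on held-out nodes. The use of held-out nodes with eigenvector weights follows Abbe et al. (2023). The rank argument follows Kasahara and Shimotsu (2014).

### 4.1 Algorithm and its estimation consistency

**Algorithm 1.** The input is $A$, the coarse labels and an integer $k$.

1. Hold out a random set $\mathcal I$ of $\lceil n/\log n\rceil$ nodes. Split the remaining set $J$ into $J_1$ and $J_2$ by fair coin tosses. Form $\hat R$ and $H(X)$ with block averages and type proportions computed from $J$ alone. Put $r=qk^2$, and draw independent $c_{al}\sim N(0,I_k)$ for $a\le q$ and $l\le r$.

2. For each $X\in\mathcal N$, find orthonormal eigenvectors $\psi^1,\dots,\psi^r$ for the $r$ smallest eigenvalues of the $J\times J$ part of $H(X)$. For $j\in J$, let $y_j$ be $\sqrt n\sum_l\langle c_{a_jl},\psi^l_j\rangle$ clipped to $[-\log n,\log n]$.

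3. For $i\in\mathcal I$ and $h=1,2$, put $Z_i^h=\sum_{j\in J_h}\hat R_{ij}y_j$. For each coarse sender class $\alpha$, form
$$C_\alpha=\frac1{|\mathcal I|}\sum_{i\in\mathcal I\cap\alpha}\Big(e^{\mathrm i(\ell Z_i^1-\ell'Z_i^2)}\Big)_{0\le\ell,\ell'<k}.$$
Let $N(X)$ be the total number of singular values above $n^{-1/4}$ in these matrices.

4. Return $\hat K_s=\max_{X\in\mathcal N}N(X)$. Obtain $\hat K_r$ by using $\hat R_{ji}$ and the coarse receiver classes in Step 3.

Let $K_s^+$ and $K_r^+$ be the community numbers obtained when $M$ is replaced by $M_+$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and fix $k\ge\max(K_s,K_r,\max_am_a)$. With probability tending to one,
$$K_s^+\le\hat K_s\le K_s\qquad\text{and}\qquad K_r^+\le\hat K_r\le K_r .$$
In particular, $(\hat K_s,\hat K_r)$ is consistent if every nonzero irreducible summand of $M$ is supercritical.

### 4.2 A lower bound for all methods

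**Theorem 4.** Suppose that Assumption 1 holds and that $M=M'\oplus M''$ with $\Lambda(M'')<1$. Write $x=(x',x'')$ accordingly. Suppose that, given $(a,x')$, the vector $x''$ has identity covariance and satisfies $\mathbb Ee^{\langle t,x''\rangle}\le e^{|t|^2/2}$ for all $t$.

Then every sequence of events whose probability tends to zero under the signal $M'$ also has probability tending to zero under $M$. If $M''\ne0$, the model with signal $M'$ has strictly fewer sender communities and strictly fewer receiver communities. Hence no estimator of $K_s$ or $K_r$ is consistent in both models.

The condition on $x''$ holds when its coordinates are independent uniform signs, and that choice is available for every $M$. So, apart from the boundary $\Lambda=1$, the conditions of Theorems 2 and 3 are the weakest possible that depend only on the signal.

**Remark 2.** We do not claim that $\Lambda=1$ is the information-theoretic threshold for every feature law. If $\mathbb E[x\mid a]\ne0$, for example, degrees may reveal a weaker signal. Theorem 1 holds for every law in Definition 1.

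## 5. Examples

The following examples are exact calculations. We report no simulations.

**Example 1 (Two communities on each side).** Let $q=1$. Let $u_i,v_i\in\{\pm1\}$ be uniform signs with $\mathbb Eu_iv_i=\gamma$, and put
$$\Omega_{ij}=p+\lambda\sqrt{p(1-p)/n}\;u_iv_j .$$
Then $M=\lambda\mathbf u\mathbf v^\top$ for unit vectors with $\langle\mathbf u,\mathbf v\rangle=\gamma$. The operator $\Phi_M$ maps into the span of $\mathbf u\mathbf u^\top$ and $\mathbf v\mathbf v^\top$, and this gives
$$\Lambda(M)=\lambda^2(1+\gamma^2),\qquad\sigma(M)^2=\lambda^2 .$$
For every $\gamma$, no test is consistent when $\lambda^2(1+\gamma^2)<1$ (see Appendix B). The singular value therefore attains the optimal threshold only when the two roles are independent.

**Example 2 (One community splits).** Let the two coarse labels coincide and take $K$ equally likely values. Give the first class a uniform sign as its feature, with $M_{11}=\lambda$. Then $\Lambda(M)=2\lambda^2/K$ and $\sigma(M)^2=\lambda^2/K^2$. For given edge probabilities, $\lambda^2$ is proportional to $n$. An outlying singular value thus requires $2K$ times as many nodes as the optimal test.

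**Example 3 (Equal singular values, opposite answers).** Let $q=1$, let $x$ be uniform on $\{\pm1\}^2$, and take
$$M=\begin{pmatrix}0.8&\delta\\0&\delta\end{pmatrix},\qquad0<\delta\le0.1 .$$
Here $(K_s,K_r)=(4,4)$. Since $\sigma(M)<1$, there is no outlying singular value. But $M$ is not symmetric, so as a $2\times2$ matrix it is irreducible. Testing $\Phi_M$ on $e_1e_1^\top$ gives $\Lambda(M)\ge1.28$. Algorithm 1 therefore recovers $(4,4)$ for every fixed $\delta$, however small.

Now replace $M$ by the diagonal matrix with the same singular values. The community numbers are still $(4,4)$, but the second summand has strength at most $2\delta^2$. By Theorem 4, no method consistently distinguishes this model from one with numbers $(2,2)$.

## 6. Conclusion

Under Assumptions 1 and 2, the irreducible summands of a directed signal play the role that eigenvalues play for a symmetric one. Each summand is visible to spectral outliers in full or not at all, according to whether its strength exceeds 1. One family of matrices attains this threshold for testing, and counts the communities when all nonzero summands are supercritical. We leave open the limiting null law of $\hat T$, the information-theoretic boundary case $\Lambda=1$, bounded degrees, and growing numbers of communities.

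## Appendix A. Useful lemmas

By Assumption 2 we may use the true coarse labels. The empirical type proportions differ from $\pi$ by $O_P(n^{-1/2})$. Given the labels, the off-diagonal entries of $W$ are independent and centered, with
$$|W_{ij}|\le CD^{-1/2},\qquad\mathbb EW_{ij}^2=(1+O(D^{-1/2}))/n .$$

A *letter* is a triple $e=(a,b,\pm)$, with origin $o(e)=a$, terminus $t(e)=b$ and reversal $\bar e=(b,a,\mp)$. For an $n\times n$ matrix $Y$ and an array $X$, put
$$Y_{(a,b,+)}=E_aYE_b,\quad Y_{(a,b,-)}=E_aY^\top E_b,\quad X_{(a,b,+)}=X_{ab},\quad X_{(a,b,-)}=X_{ba}^\top .$$
Then $Y_{\bar e}=Y_e^\top$ and $X_{\bar e}=X_e^\top$.

A *path* $w=e_1\cdots e_\ell$ is a sequence of letters with $t(e_j)=o(e_{j+1})$. Each type $a$ also has an empty path $\varnothing_a$. Write
$$X_w=X_{e_1}\cdots X_{e_\ell},\qquad\pi_w=\prod_j\pi_{t(e_j)},\qquad\omega(w)=\pi_{o(w)}\pi_w .$$
Since $(\Phi_XP)_a=\sum_{o(e)=a}\pi_{t(e)}X_eP_{t(e)}X_e^\top$, we have
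$$\sum_{|w|=\ell}\omega(w)\|X_w\|_F^2=\langle I,\Phi_X^\ell I\rangle\le C\Lambda(X)^\ell. \tag{1}$$
The case $\ell=1$ shows that $\{\Lambda(X)\le1\}$ is compact.

Put $X[Y]=\sum_eY_e\otimes X_e$ and $\operatorname{diag}(Z)=\sum_aE_a\otimes Z_a$. The version of $H(X)$ built from the noise alone is
$$H^\circ(X)=\operatorname{diag}(I+\Phi_XI)-X[W].$$

Part (a) of the first lemma is Haagerup's Cauchy–Schwarz inequality (see Pisier, 1996). Part (b) is a Perron–Frobenius statement in the manner of Evans and Høegh-Krohn (1978). We include the proofs.

**Lemma 1.**

(a) We have $\|\mathcal L_{X,M}\|^2\le\Lambda(X)\Lambda(M)$. Consequently $\Lambda(M\oplus M')=\max(\Lambda(M),\Lambda(M'))$.

(b) If $M\ne0$, then $\Phi_M$ has a positive semidefinite eigenvector with eigenvalue $\Lambda(M)$. If $M$ is irreducible, every such eigenvector is positive definite.

(c) Suppose that $X$ and $M$ are irreducible with the same strength $\lambda>0$. If $\lambda$ is an eigenvalue of $\mathcal L_{X,M}$, then $X\cong M$.

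*Proof.* Take thin singular value decompositions $P_a=U_a\Sigma_aV_a^\top$. Put $P'_a=U_a\Sigma_aU_a^\top$ and $P''_a=V_a\Sigma_aV_a^\top$, so that $\|P'\|=\|P''\|=\|P\|$. Define
$$X'_{ab}=\Sigma_a^{1/2}U_a^\top X_{ab}U_b\Sigma_b^{1/2},\qquad M'_{ab}=\Sigma_a^{1/2}V_a^\top M_{ab}V_b\Sigma_b^{1/2}.$$
Then $\langle P,\mathcal L_{X,M}P\rangle=2\sum_{a,b}\pi_a\pi_b\langle X'_{ab},M'_{ab}\rangle_F$. The Cauchy–Schwarz inequality gives
$$\langle P,\mathcal L_{X,M}P\rangle^2\le\langle P',\Phi_XP'\rangle\,\langle P'',\Phi_MP''\rangle, \tag{2}$$
where both factors on the right are nonnegative. This proves the inequality in (a). The formula for direct sums follows because $\Phi_{M\oplus M'}$ is the direct sum of $\Phi_M$, $\Phi_{M'}$, $\mathcal L_{M,M'}$ and $\mathcal L_{M',M}$.

For (b), apply (2) with $X=M$ to a $P$ that attains the norm of $\Phi_M$. Then $P'$ is a top eigenvector. Now let $P\succeq0$ be any top eigenvector, and let $\xi\in\ker P_a$. Then
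$$0=\xi^\top(\Phi_MP)_a\xi=\sum_{o(e)=a}\pi_{t(e)}\big|P_{t(e)}^{1/2}M_e^\top\xi\big|^2 .$$
So $\bigoplus_a\ker P_a$ is invariant under $M$ and $M^\top$. It is zero if $M$ is irreducible.

For (c), let $P$ be an eigenvector with eigenvalue $\lambda$. Equality holds in (2), and $P'$ and $P''$ are top eigenvectors. By (b) they are positive definite, so all $U_a$ and $V_a$ are orthogonal matrices. Equality in the Cauchy–Schwarz inequality, with equal norms, gives $X'=M'$. Hence $U_a^\top X_{ab}U_b=V_a^\top M_{ab}V_b$. ∎

We use one external estimate. It combines the sharp matrix concentration theorem of Brailovskaya and van Handel (2024), which builds on Bandeira et al. (2023), with the formula of Lehner (1999) for the top of the spectrum of the free model.

Let $Y=Y_0+\tilde Y$ be a symmetric $N\times N$ matrix. Suppose that $Y_0$ is deterministic and that $\tilde Y$ is a sum of independent centered symmetric matrices of norm at most $b$. Let $\varsigma^2=\|\mathbb E\tilde Y^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $Y$. For every deterministic $\mathbf Z\succ0$ and every $t\ge0$, with probability at least $1-2Ne^{-t}$,
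$$\lambda_{\max}(Y)\le\lambda_{\max}\big(Y_0+\mathbf Z^{-1}+\mathbb E[\tilde Y\mathbf Z\tilde Y]\big)+C\big(\sqrt{v\varsigma}\,\log^{3/4}N+v\sqrt t+b^{1/3}\varsigma^{2/3}t^{2/3}+bt\big). \tag{3}$$

**Lemma 2.**

(a) Fix positive definite matrices $Z_a$. Uniformly for $X$ in a bounded set,
$$X[W]\preceq\operatorname{diag}(Z^{-1}+\Phi_XZ)+O_P(\varepsilon_n)I .$$
In particular, $\|W\|\le2+o_P(1)$.

(b) We have $\|\hat R-W-S\|=O_P(n^{-1/2})$.

*Proof.* (a) Condition on the labels. Apply (3) with $\tilde Y=X[W]$, $\mathbf Z=\operatorname{diag}(Z)$ and $Y_0=-\operatorname{diag}(Z^{-1}+\Phi_XZ)$. The summand belonging to the entry $(i,j)$ is
$$W_{ij}\big(e_ie_j^\top\otimes X_{a_ia_j}+e_je_i^\top\otimes X_{a_ia_j}^\top\big).$$
It follows that $\mathbb E[\tilde Y\mathbf Z\tilde Y]=\operatorname{diag}(\Phi_XZ)+O_P(D^{-1/2})$. Also $\varsigma=O(1)$ and $b=O(D^{-1/2})$. Each block position is used by at most two summands, so $v=O(n^{-1/2})$. With $t=C'\log n$, the error in (3) is $O(\varepsilon_n)$.

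The choice $X_{ab}=e_1e_2^\top$ and $Z=I$ gives the bound on $\|W\|$. Thus $X[W]$ is Lipschitz in $X$. A union bound over a net of mesh $1/n$, with $C'$ large, gives uniformity.

(b) The average of $x_i^\top Mx_j$ over a coarse block is $O_P(n^{-1/2})$, by the centering in Definition 1. The block average of $A-\Omega$ is $O_P(\sqrt{\rho_n}/n)$. Hence $\hat p_{ij}-p_{a_ia_j}=O_P(\sqrt{\rho_n}/n)$. After normalization this error is $O_P(n^{-3/2})$ per entry, and so $O_P(n^{-1/2})$ in operator norm. The estimated normalization multiplies each of finitely many blocks by $1+O_P(n^{-1/2})$. The diagonal of $S$ is $O(1/n)$. ∎

Define the Wick polynomials of free probability by
$$U_{\varnothing_a}(Y)=E_a,\qquad U_{ew}(Y)=Y_eU_w(Y)-\pi_{t(e)}\mathbf 1\{w=\bar ew'\}\,U_{w'}(Y).$$
They span the polynomials with scalar coefficients. Let $\mathbf x$ be the $n\times\dim\mathcal U$ matrix with rows $x_i^\top$. For $\xi\in\mathcal U_{t(w)}$, put
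$$[w,\xi]=n^{-1/2}U_w(W)\,\mathbf x\,\xi .$$

**Lemma 3.** We have $\langle[w,\xi],[w',\xi']\rangle\to\mathbf 1\{w=w'\}\,\omega(w)\langle\xi,\xi'\rangle$ in probability.

*Proof.* Condition on the labels, and let $u,v$ be vectors with bounded entries. Expand $n^{-1}u^\top W_{e_1}\cdots W_{e_\ell}v$ as a sum over walks.

A walk has nonzero expectation only if each entry of $W$ that it uses is used at least twice. With $d$ distinct entries, it has at most $d+1$ vertices and expectation $O(n^{-d}D^{-(\ell-2d)/2})$. So only walks with $\ell=2d$ and $d+1$ vertices contribute in the limit. These are closed walks that traverse each edge of a tree twice. They correspond to non-crossing pairings in which each opening letter $e$ is matched with $\bar e$, and each pair contributes a factor $\pi_{t(e)}$.

The expectation is therefore $n^{-1}u^\top E_{o(e_1)}v$ times the weighted number of these pairings, up to $o(1)$. In the variance, the two walks must share an entry. Their union is connected, and the same count gives $O(1/n)$.

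Now take a Hilbert space with orthogonal basis $\delta_w$, where $\|\delta_w\|^2=\omega(w)$. Let $E_a$ project onto the paths with origin $a$. Define
$$F_e\delta_w=\delta_{ew}+\pi_{t(e)}\mathbf 1\{w=\bar ew'\}\,\delta_{w'}\quad\text{if } t(e)=o(w),$$
and $F_e\delta_w=0$ otherwise. Then $F_e^*=F_{\bar e}$. Expanding the product shows that $\langle\delta_{\varnothing_{a'}},F_{e_1}\cdots F_{e_\ell}\delta_{\varnothing_a}\rangle$ is zero for $a\ne a'$. For $a=a'=o(e_1)$, it is $\pi_a$ times the same weighted number of pairings.

Since $n^{-1}\mathbf x^\top E_a\mathbf x\to\pi_aI_{m_a}$, the inner products in the lemma converge to the corresponding inner products in this space, multiplied by $\langle\xi,\xi'\rangle$. Finally, $U_w(F)\delta_{\varnothing_{t(w)}}=\delta_w$ by induction. ∎

Define $\iota:\mathcal P\to\mathbb R^{nk}$ by $(\iota P)_i=n^{-1/2}P_{a_i}x_i$. Its adjoint is
$$(\iota^*\psi)_a=\frac1{\pi_a\sqrt n}\sum_{i:\,a_i=a}\psi_ix_i^\top ,$$
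and $\iota^*\iota\to I$. Comparing quadratic forms gives $X[S]=\iota\mathcal L_{X,M}\iota^*$ exactly. By Lemma 2, uniformly for bounded $X$,
$$H(X)=H^\circ(X)-\iota\mathcal L_{X,M}\iota^*+O_P(n^{-1/2}). \tag{4}$$

**Lemma 4.** Fix $X$ with $\Lambda(X)<1$. There is $g>0$ with the following property. If $G$ is symmetric and $\|G-H^\circ(X)\|=o_P(1)$, then $G\succeq gI$ with probability tending to one, and $\iota^*G^{-1}\iota\to I$ in probability.

*Proof.* Put $Q=\sum_{\ell\ge0}\Phi_X^\ell I$, so that $Q\succeq I$ and $Q-\Phi_XQ=I$. For $Z=I+\eta Q$ with $\eta>0$,
$$Z^{-1}+\Phi_XZ\preceq I+\Phi_XI-\eta I+\eta^2Q^2 .$$
Choosing $\eta$ small and applying Lemma 2(a) gives the lower bound on $G$.

Let $N_\ell=\sum_{|w|=\ell}U_w(W)\otimes X_w$ and $\mathbf D=\operatorname{diag}(\Phi_XI)$. The Wick recursion gives $N_0=I$, $N_1=X[W]$, and $X[W]N_\ell=N_{\ell+1}+\mathbf DN_{\ell-1}$ for $\ell\ge1$. Summing, we get
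$$H^\circ(X)\sum_{\ell\le L}N_\ell=I-N_{L+1}+\mathbf DN_L .$$
By Lemma 3 and (1), for fixed $P$,
$$\|N_\ell\iota P\|^2\to\sum_{|w|=\ell}\omega(w)\|X_wP_{t(w)}\|_F^2\le C\Lambda(X)^\ell .$$
Lemma 3 also gives $\iota^*N_\ell\iota P\to0$ for $\ell\ge1$. Therefore
$$\Big\|G^{-1}\iota P-\sum_{\ell\le L}N_\ell\iota P\Big\|\le C\Lambda(X)^{L/2}+o_P(1).$$
Apply $\iota^*$, let $n\to\infty$, and then let $L\to\infty$. ∎

## Appendix B. Proofs of the main results

### Proof of Theorem 1(a)

Put $R=W+S$ and $R_+=W+S_+$. We show that $\|f(R)\|-\|f(R_+)\|\to0$ in probability for every polynomial $f$.

**Step 1: A limit space.** Append to each $\mathcal U_a$ one coordinate that carries independent uniform signs and on which $M$ vanishes. This does not change the network. Then $\mathcal U=\mathcal U_+\oplus\mathcal U_-\oplus\mathcal U_0$ and $M=M_+\oplus M_-\oplus0$, where $\mathcal U_0$ is the appended part. By Lemma 1, $\Lambda(M_-)\le1$.

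Every subsequence has a further subsequence along which, almost surely, $\|W\|$ is bounded and all limits in Lemma 3 hold. Fix such an outcome and a free ultrafilter on that subsequence. Bounded sequences of matrices act on the Hilbert space ultraproduct of the spaces $\mathbb C^n$. The norm of the resulting operator is the limit of the norms along the ultrafilter.

Let $\mathcal F_+,\mathcal F_-,\mathcal F_0$ be the closed spans of the vectors $[w,\xi]$ with $\xi$ in $\mathcal U_+,\mathcal U_-,\mathcal U_0$ respectively. By Lemma 3 they are mutually orthogonal. For $t(e)=o(w)$,
$$W_e[w,\xi]=[ew,\xi]+\pi_{t(e)}\mathbf 1\{w=\bar ew'\}[w',\xi],\qquad S_e[w,\xi]=\pi_{t(e)}\mathbf 1\{|w|=0\}[\varnothing_{o(e)},M_e\xi].$$
So the three spaces are invariant under all our operators and their adjoints.

The operators $R$ and $R_+$ agree on $\mathcal F_-^\perp$, and both equal $W$ on $\mathcal F_0$. Let $\|f\|_0$ be the norm of $f(W)$ on $\mathcal F_0$. It is enough to prove
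$$\|f(R)|_{\mathcal F_-}\|\le\|f\|_0\quad\text{whenever }\Lambda(M_-)\le1, \tag{5}$$
because the case $M_-=0$ gives the same bound for $R_+$. Replacing $M_-$ by $\theta M_-$ in $S$ and letting $\theta\uparrow1$, we may assume that $\Lambda(M_-)<1$.

**Step 2: A bound on matrix elements.** Induction on $|w|$, using the two formulas above, gives
$$U_w(R)[\varnothing_{t(w)},\xi]=\sum_{w=w'w''}\pi_{w''}\,[w',M_{w''}\xi]. \tag{6}$$
Indeed, apply $R_e$ to the right side. The terms that prepend $e$, together with the single term coming from $S_e$, give the right side for the path $ew$. The terms that delete $\bar e$ cancel the correction in the Wick recursion.

Let $\zeta=[\varnothing_a,\xi]$ and $\zeta'=[\varnothing_{a'},\xi']$ lie in $\mathcal F_-$. Let $f=\sum_wc_wU_w$ have scalar coefficients. By (6), the Cauchy–Schwarz inequality and (1),
$$|\langle\zeta',f(R)\zeta\rangle|=\Big|\sum_{o(w)=a',\,t(w)=a}c_w\,\omega(w)\langle\xi',M_w\xi\rangle\Big|\le C\Big(\sum_w|c_w|^2\omega(w)\Big)^{1/2}.$$
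The constant does not depend on $f$, because $\sum_\ell\Lambda(M_-)^\ell<\infty$.

Let $\xi_a$ be the unit vector appended to $\mathcal U_a$. The last square root is the norm of $f(W)$ applied to the unit vector $\sum_a[\varnothing_a,\xi_a]\in\mathcal F_0$. Thus
$$|\langle\zeta',f(R)\zeta\rangle|\le C\|f\|_0. \tag{7}$$

**Step 3: From matrix elements to norms.** Formula (6) is triangular in the length of the path. So the finite sums $\eta=\sum_jg_j(R)\zeta_j$, with polynomials $g_j$ and vectors $\zeta_j$ as in Step 2, are dense in $\mathcal F_-$.

Apply (7) to the polynomials $g_i^*(f^*f)^Ng_j$. For every $N$ this gives
$$\langle\eta,(f^*f)^N(R)\eta\rangle\le C_\eta\|f\|_0^{2N}.$$
The spectral measure of $(f^*f)(R)$ at $\eta$ is therefore supported in $[0,\|f\|_0^2]$. Density gives (5) for scalar coefficients.

It follows that $f(W)|_{\mathcal F_0}\mapsto f(R)|_{\mathcal F_-}$ extends to a $*$-homomorphism of $C^*$-algebras. Such maps are completely contractive, so (5) also holds for matrix coefficients. Since the subsequence and the ultrafilter were arbitrary, $\|f(R)\|-\|f(R_+)\|\to0$ in probability.

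**Step 4: Spectra.** Let $f$ be self-adjoint. Apply the result to $h(f)$ for real polynomials $h$, and extend it to continuous $h$ by uniform approximation. A finite family of narrow bump functions then shows that the Hausdorff distance between the two spectra tends to zero. By Lemma 2(b), we may replace $R$ by $\hat R$. ∎

### Proof of Theorem 1(b) and (c)

(b) By (4), $H(X)=G-\iota\mathcal L_{X,M}\iota^*$ with $G$ as in Lemma 4. By Sylvester's law of inertia, the number of negative eigenvalues of $H(X)$ equals the number of eigenvalues above 1 of
$$G^{-1/2}\iota\mathcal L_{X,M}\iota^*G^{-1/2}.$$
The nonzero eigenvalues of this matrix are those of $\mathcal L_{X,M}\,\iota^*G^{-1}\iota$, which converges to $\mathcal L_{X,M}$. This gives the count.

Suppose that the top eigenvalue of $\mathcal L_{X,M}$ is $\lambda>1$. Then there is a unit vector $\psi$ with
$$\psi^\top H(X)\psi=(1-\lambda+o_P(1))\,\psi^\top G\psi .$$
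With probability tending to one, this is at most $-g(\lambda-1)/2$.

(c) The counts in (b) are additive over summands. Cancel the summands common to $M$ and $M'$, with multiplicity. Among those that remain, let $N$ have the largest strength $\lambda$. Then $\lambda>1$, and we may suppose that $N$ belongs to $M$.

Every remaining summand $N'$ of $M'$ satisfies $\Lambda(N')\le\lambda$ and $N'\not\cong N$. By Lemma 1(a) and (c), $\lambda_{\max}(\mathcal L_{N,N'})<\lambda$. On the other hand, $\lambda_{\max}(\mathcal L_{N,N})=\lambda$.

Take $X=\theta N$, padded with zeros. Choose $\theta$ slightly above $1/\lambda$, avoiding the finitely many values at which 1 is an eigenvalue for either signal. Then $\Lambda(X)=\theta^2\lambda<1$. The remaining summands of $M$ contribute at least one to the count, and those of $M'$ contribute zero. ∎

### Proof of Theorem 2

Part (a) follows from (4) with $M=0$, and from Lemma 2(a) with $Z=I$.

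For (b), note that $H(X)$ is Lipschitz in $X$ on bounded sets, with a fixed constant and with probability tending to one. Choose a finite $\delta$-net of $\{\Lambda\le1\}$ inside $\{\Lambda<1\}$. At each net point, $\|\mathcal L_{X,M}\|<1$ by Lemma 1(a). Theorem 1(b) then gives $H(X)\succeq0$ with probability tending to one. Hence $\hat T\le C\delta+o_P(1)$, and $\delta$ is arbitrary.

For (c), take $X=\Lambda(M)^{-3/4}M$, padded with zeros. Then
$$\Lambda(X)=\Lambda(M)^{-1/2}<1,\qquad\lambda_{\max}(\mathcal L_{X,M})=\Lambda(M)^{1/4}>1 .$$
After a small rescaling of $X$ if necessary, Theorem 1(b) applies.

Restricting the maximum to $\mathcal N$ preserves the upper bounds. It changes the lower bound by $o_P(1)$. ∎

### Proof of Theorem 3

We treat senders. The proof for receivers is the same, with $Mx$ in place of $M^\top x$. Removing $o(n)$ random nodes changes the estimates of Appendix A by $o_P(1)$, so we use them on $J$.

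**Step 1: No overestimation.** Condition on all labels, on the subnetwork on $J$, and on the auxiliary randomness. The pairs $(Z_i^1,Z_i^2)$ are independent over $i\in\mathcal I$. Their two coordinates are independent, with laws that depend only on the sender community $\kappa$ of $i$. Thus
$$\mathbb EC_\alpha=\sum_{\kappa\subseteq\alpha}w_\kappa\,\phi^1_\kappa(\phi^2_\kappa)^*,\qquad\phi_\kappa^h=\big(\mathbb E[e^{\mathrm i\ell Z^h}\mid\kappa]\big)_{0\le\ell<k},$$
where $w_\kappa$ is the fraction of $\mathcal I$ that lies in $\kappa$. The rank of this matrix is at most the number of sender communities in $\alpha$.

Hoeffding's inequality and a union bound give $\|C_\alpha-\mathbb EC_\alpha\|\le n^{-1/3}$ for all $\alpha$ and all $X\in\mathcal N$, with probability tending to one. Hence $\hat K_s\le K_s$.

**Step 2: One net point sees all supercritical summands.** Let $M^{(j)}$ be the supercritical summands. Let $P^{(j)}$ be their positive definite top eigenvectors from Lemma 1(b). Padding with zeros, put
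$$X^\star=\bigoplus_j\frac{M^{(j)}}{\Lambda(M^{(j)})},\qquad P=\bigoplus_jP^{(j)} .$$
Then $\Lambda(X^\star)<1$ and $\mathcal L_{X^\star,M}P=P$. The kernel of $P$ is exactly $\mathcal U_+^\perp$.

Let $X$ be the point of $\mathcal N$ nearest to $X^\star$. Then $H(X)=G-\iota\mathcal L_{X^\star,M}\iota^*$, where $G=H^\circ(X^\star)+o_P(1)$. Put $\psi=G^{-1}\iota P$. By Lemma 4, $\|\psi\|\le C$ with probability tending to one, and
$$\iota^*\psi\to P,\qquad H(X)\psi=\iota\big(P-\mathcal L_{X^\star,M}\iota^*\psi\big)\to0 .$$
The matrix $H(X)$ has at most $\dim\mathcal P\le r$ eigenvalues below $g$. So $\psi$ lies within $o_P(1)$ of the span of $\psi^1,\dots,\psi^r$. There are therefore bounded coefficients $\beta_l$ such that
$$\sum_l\beta_l\,\iota^*\psi^l\to P. \tag{8}$$

**Step 3: The communities have different means.** Let $\theta_\kappa=M^\top x$ be the vector that defines the community $\kappa$. Let $y_j^0$ be the weights before clipping. Define
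$$\mu_\kappa=\frac1n\sum_{j\in J}\langle\theta_\kappa,x_j\rangle y_j^0=\sum_{b,l}\pi_b\big\langle c_{bl},(\iota^*\psi^l)_b\,\theta_{\kappa,b}\big\rangle .$$
Given the network and the labels, $\mu_\kappa-\mu_{\kappa'}$ is a centered Gaussian variable with bounded variance.

Suppose that $\kappa$ and $\kappa'$ lie in the same coarse class and remain distinct under $M_+$. Then $P(\theta_\kappa-\theta_{\kappa'})\ne0$. By (8), the variance is also bounded away from zero, with probability tending to one.

**Step 4: The rank is large enough.** We have $n^{-1}\sum_j(y_j^0)^2=O_P(1)$. Clipping therefore changes $\mu_\kappa$ by $O_P(1/\log n)$. The split of $J$ is independent of the weights. By Chebyshev's inequality and the estimates in the proof of Lemma 2(b), the conditional mean of $Z^h$ given $\kappa$ is $\mu_\kappa/2+o_P(1)$.

The conditional variance is $s_h^2+o_P(1)$, where $s_h^2=n^{-1}\sum_{j\in J_h}y_j^2=O_P(1)$ does not depend on $\kappa$. The summands of $Z^h$ are independent and of size $O(D^{-1/2}\log n)=o(1)$. A Taylor expansion of their characteristic functions gives
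$$\mathbb EC_\alpha=\Delta_1\Big(\sum_{\kappa\subseteq\alpha}w_\kappa z_\kappa z_\kappa^*\Big)\Delta_2+o_P(1),$$
where $z_\kappa=(e^{\mathrm i\ell\mu_\kappa/2})_{0\le\ell<k}$, and $\Delta_h$ is diagonal with entries $e^{-\ell^2s_h^2/2}$.

Suppose that $\alpha$ contains $K_\alpha^+\le k$ sender communities under $M_+$. Keep one $\kappa$ from each of them. Dropping the other terms can only lower the eigenvalues of the middle matrix. The weights $w_\kappa$ converge to positive constants.

By Step 3, for each $\eta>0$ the retained points $e^{\mathrm i\mu_\kappa/2}$ are separated by a positive constant, with probability at least $1-\eta-o(1)$. The retained vectors $z_\kappa$ form a Vandermonde matrix. Hence the $K_\alpha^+$-th singular value of $\mathbb EC_\alpha$ is bounded away from zero in probability. By the concentration in Step 1, $N(X)\ge\sum_\alpha K_\alpha^+=K_s^+$ with probability tending to one. ∎

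### Proof of Theorem 4

We use a conditional second moment argument, as in Perry et al. (2018).

**Step 1: The second moment.** Reveal $(a_i,x'_i)$ for every node. Let $\nu$ index its possible values. Write $\pi_\nu$, $n_\nu$ and $a(\nu)$ for their probabilities, counts and types. We may restrict to revealed labels for which $n_\nu/n\to\pi_\nu$.

Below we write $x_i$ for $x_i''$. Fix $\eta>0$ with $(\Lambda(M'')+\eta)(1+\eta)<1$. Let $\mathcal G$ be the event that
$$\frac1{n_\nu}\sum_{i\in\nu}x_ix_i^\top\preceq(1+\eta)I\quad\text{for all }\nu .$$
Its probability tends to one.

Let $L$ be the likelihood ratio of $M$ against $M'$, with the average over $x$ restricted to $\mathcal G$. Let $\tilde x$ be an independent copy of $x$. Then
$$\mathbb E_{M'}L^2=\mathbb E\Big[\mathbf 1_{\mathcal G}(x)\mathbf 1_{\mathcal G}(\tilde x)\prod_{i\ne j}\Big(1+\frac{\chi_{ij}}n(x_i^\top M''x_j)(\tilde x_i^\top M''\tilde x_j)\Big)\Big].$$
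Here $\chi_{ij}=1+O(D^{-1/2})$ is a ratio of Bernoulli variances. It depends only on the revealed values at $i$ and $j$.

Use $1+y\le e^y$ and restore the terms with $i=j$, which costs a bounded factor. With $Q_\nu=n_\nu^{-1/2}\sum_{i\in\nu}x_i\tilde x_i^\top$, the exponent becomes
$$\sum_{\nu,\nu'}\big(\sqrt{\pi_\nu\pi_{\nu'}}+o(1)\big)\operatorname{tr}\Big(Q_\nu^\top M''_{a(\nu)a(\nu')}Q_{\nu'}\big(M''_{a(\nu)a(\nu')}\big)^\top\Big).$$
Put $P_a=\pi_a^{-1}\sum_{a(\nu)=a}\sqrt{\pi_\nu}\,Q_\nu$ and $|Q|^2=\sum_\nu\|Q_\nu\|_F^2$. The Cauchy–Schwarz inequality gives $\|P\|^2\le|Q|^2$. For large $n$, the exponent is therefore
$$\tfrac12\langle P,\Phi_{M''}P\rangle+o(|Q|^2)\le\tfrac12(\Lambda(M'')+\eta)|Q|^2 .$$

**Step 2: A uniform bound.** Fix $\tilde x\in\mathcal G$. For any family of matrices $T=(T_\nu)$, the assumption on $x''$ gives
$$\mathbb E_x\,e^{\sum_\nu\langle T_\nu,Q_\nu\rangle_F}\le\exp\Big(\frac12\sum_\nu\frac1{n_\nu}\sum_{i\in\nu}|T_\nu\tilde x_i|^2\Big)\le e^{(1+\eta)|T|^2/2}.$$
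Average over $T$ with independent $N(0,\Lambda(M'')+\eta)$ entries. The left side becomes $\mathbb E_xe^{(\Lambda(M'')+\eta)|Q|^2/2}$. The right side becomes a finite constant, by the choice of $\eta$ and because the dimension of $T$ is fixed.

Hence $\mathbb E_{M'}L^2=O(1)$. For every sequence of events $\mathcal E$, it follows that
$$\mathbb P_M(\mathcal E)\le o(1)+C\,\mathbb P_{M'}(\mathcal E)^{1/2}.$$

**Step 3: The community numbers differ.** Suppose that $M''\ne0$. Since $x''$ has identity conditional covariance, each of $M''x''$ and $(M'')^\top x''$ is nonconstant given some revealed value. Deleting $M''$ therefore merges communities on both sides. An estimator that is consistent under $M'$ returns the smaller numbers under $M$ as well, with probability tending to one. ∎

### Proof of the lower bound in Example 1

The same second moment, without truncation, is at most
$$C\,\mathbb E\exp\Big(\frac{\lambda^2}n\langle u,\tilde u\rangle\langle v,\tilde v\rangle\Big)\le C\,\mathbb E\exp\Big(\frac{\lambda^2}n\Big(\sum_iz_i\Big)^2\Big),\qquad z_i=\frac{u_i\tilde u_i+v_i\tilde v_i}2 .$$
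The $z_i$ are i.i.d. and symmetric on $\{-1,0,1\}$, with $\mathbb P(z_i\ne0)=\beta=(1+\gamma^2)/2$.

Since $\beta\ge1/3$ and $(2j-1)!!\ge3^{j-1}$, comparing Taylor coefficients gives $\mathbb Ee^{tz_i}\le e^{\beta t^2/2}$. Averaging over a Gaussian $t$ bounds the second moment by $C(1-2\beta\lambda^2)^{-1/2}$ whenever $2\beta\lambda^2=\lambda^2(1+\gamma^2)<1$. So no test is consistent in that range. ∎
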